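# A Snake That Never Bites Itself: Unbiased Self-Avoiding Walks over Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Snake algorithm of Salim, Bianchi and Hachem needs random simple paths that treat all the edges of a graph alike. It obtains them by cutting a random walk at its self-intersections. This paper asks how long a walk can avoid itself without becoming biased. Every graph of minimum degree $\delta$ is shown to carry a stationary walk whose edges are exactly uniform and in which any $\delta$ consecutive steps form a simple path. The value $\delta$ is optimal, and the walk follows a local rule. With $\lfloor\delta/2\rfloor$ in place of $\delta$, every additive functional has the same variance as under the simple random walk, up to a factor of four. The result extends to general Markov chains, and it has an analogue for trees. A second sampler reaches the average degree in expected length. Both are applied to the stochastic proximal gradient algorithm.

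## I. Introduction

Trend filtering and inpainting over a finite simple graph $G=(V,E)$ lead to the problem

$$\min_{x\in\mathbb R^V} F(x)+R(x,\phi),\qquad R(x,\phi)=\sum_{\{u,v\}\in E}\phi_{\{u,v\}}(x(u),x(v)),\tag{1}$$

where $F$ is convex and smooth, and the $\phi_e:\mathbb R^2\to\mathbb R$ are convex and symmetric. We write $N=|V|$, denote the minimum degree by $\delta\ge1$, and denote the average degree by $\bar d=2|E|/N$.

The proximity operator of $R$ is costly in general, but it is often cheap over a simple path [2]. The Snake algorithm [1] exploits this. It draws a stationary simple random walk $\xi$ with $L$ steps. The sum $R(x,\phi_\xi)$ of the terms met along $\xi$ satisfies

$$\mathbb E\,R(x,\phi_\xi)=\frac{L}{|E|}\,R(x,\phi).\tag{2}$$

The walk is then cut into simple paths, and each of them costs one proximal gradient step. On a complete graph of degree $d$, these paths have only about $\sqrt d$ edges. Loop erasure is considered in [1] and set aside, because no analogue of (2) is available for it.

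This raises the question of whether the self-intersections are needed for (2). Call a walk *$k$-self-avoiding* if any $k+1$ consecutive nodes are distinct. Call a stationary walk $(v_t)$ *unbiased* if $(v_0,v_1)$ is a uniform oriented edge. Every unbiased walk satisfies (2). For which $k$ can a walk have both properties?

A greedy walker can remain $k$-self-avoiding as long as $k\le\delta$, and the complete graph allows nothing more. We show that unbiasedness can be had at this same threshold, on every graph. We also bound the resulting change in variance and give a local sampler.

Let us review the closest earlier work. The case $k=2$ is the non-backtracking walk. Neal [3] extended it to reversible chains and proved that it does not increase asymptotic variances; see also [4]. Hermon [5] studied walks with a longer memory. He found a stationary measure for the walk that avoids its recent *edges*, when it cannot get stuck, and noted the difficulty of doing so for the walk that avoids its recent *nodes*. The latter walk is biased already for $k=3$ (Sec. II).

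Graph decompositions provide offline constructions. Le [6] proved that Eulerian graphs have $k$-self-avoiding Euler tours once $\delta$ is sufficiently large in terms of $k$. Montgomery, Müyesser, Pokrovskiy and Sudakov [7] decomposed almost all the edges of a $d$-regular graph into paths of length $(1-o(1))d$. Li [8] proved that every graph has $N$ paths covering each edge twice, with no control of the individual lengths. These are integral statements, and ours do not imply them. For the sampling problem, we know of no earlier exact result with the threshold $k=\delta$, even for regular graphs.

Several of our tools come from elsewhere. Gluing conditional laws one pair at a time is the vine construction of Joe [9] and of Bedford and Cooke [10]. Our variance estimate is an operator analogue of the classical bound on a spectral density in terms of partial autocorrelations [11]. The path of Sec. V is the sliding path of Schützenberger's promotion on labelled graphs [12], [13]. Bijections on node orderings also drive the recent proofs of the Erdős–Sós conjecture [14], [15].

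## II. Outline of the approach and paper organization

The obvious rule is to move uniformly among the neighbors that were not visited recently. It fails on very small graphs.

**Example.** Let $G$ be the prism, that is, two triangles joined by three rungs, and let $k=3$. Between two rungs, the obvious rule crosses one or two triangle edges, with equal probabilities. The rungs therefore get frequency $2/5$ instead of $1/3$. An unbiased walk must always cross two triangle edges. It has to give up the sequence rung–edge–rung, although this is a simple path.

Thus some harmless moves must be forbidden as well. We choose them as follows. Suppose that a path $M$ has a set $A$ of permitted predecessors and a set $B$ of permitted successors, both of size $r$. Take a bijection $\sigma:A\to B$ that fixes each element of $A\cap B$, and forbid all the extensions $(a,M,\sigma(a))$. Every extension that closes a loop disappears. Moreover, each predecessor and each successor loses exactly one partner, so the laws of the shorter paths do not change. Starting from $r=\delta$, this can be done $\delta-1$ times.

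Each round creates a conditional correlation of at most $1/(r-1)$ between the two ends of a path. We show that it changes variances by a factor of at most $r/(r-2)$. These factors telescope.

The general results are stated in Sec. III. The walk and its sampler are built in Sec. IV. Sec. V deals with graphs whose minimum degree is small, and Sec. VI contains the applications. The main theorem is proven in Sec. VII, and its analogue for trees in the Appendix.

## III. A General Self-Avoidance Theorem

*Notations.* In this section $V$ is any finite set, and $Q$ is a probability on $V\times V$ whose two marginals equal $\pi>0$. We denote by $(X_t)$ the stationary Markov chain with kernel $P(u,v)=Q(u,v)/\pi(u)$. Its time reversal has kernel $P^*(v,u)=Q(u,v)/\pi(v)$.

**Assumption 1.** We have $Q(v,v)=0$ for all $v$. For some integer $m\ge1$, all the entries of $P$ and $P^*$ are at most $1/m$.

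When $Q$ is uniform on the oriented edges of $G$, the chain $(X_t)$ is the simple random walk, and Ass. 1 holds with $m=\delta$.

**Theorem 1.** *Under Ass. 1, for each $1\le k\le m$ there is a stationary process $(v_t)$ on $V$ with the following properties.*

1. *It is $k$-self-avoiding, and $(v_0,v_1)$ has law $Q$.*
2. *If $k<m$, then for every $L$ and all functions $h_1,\dots,h_L:V^2\to\mathbb R$,*

$$\frac1C\operatorname{Var}\sum_{t=1}^L h_t(X_{t-1},X_t)\;\le\;\operatorname{Var}\sum_{t=1}^L h_t(v_{t-1},v_t)\;\le\; C\operatorname{Var}\sum_{t=1}^L h_t(X_{t-1},X_t),\tag{3}$$

   *where*

$$C=\frac{m(m-1)}{(m-k)(m-k+1)}.$$

3. *If $k<m$ and $P$ is irreducible, then the process is ergodic.*

In particular, $C<4$ when $k\le m/2$. No mixing assumption is involved in (3).

**Remark.** The complete graph on $m+1$ nodes, with $m\ge2$, shows that the theorem is sharp in several respects.

- There is no $(m+1)$-self-avoiding walk.
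- An $m$-self-avoiding walk repeats one Hamilton cycle forever. If it is unbiased, it cannot be ergodic.
- Slightly unequal edge weights give $\pi(v)>1/(m+1)$ for some $v$, which rules out $k=m$. Hence the bound $1/m$ in Ass. 1 cannot be increased.
- For the process built below, the return times to a node are i.i.d. Each is $k$ plus a geometric variable of mean $m-k+1$. They have mean $m+1$ and variance $(m-k)(m-k+1)$. By renewal theory, the number of visits to a node attains the left bound in (3) as $L\to\infty$.

The same threshold holds when time is replaced by a tree.

**Theorem 2.** *Under Ass. 1, let $T$ be a tree with $k\le m$ arbitrarily oriented edges. There is a random injection $\psi$ from the vertices of $T$ to $V$ such that $(\psi(i),\psi(j))$ has law $Q$ for every edge $(i,j)$ of $T$.*

When $Q$ is uniform on the oriented edges of $G$, the star shows that $k\le\delta$ is also necessary for this conclusion to hold for all trees with $k$ edges.

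## IV. The Self-Avoiding Snake

### A. Marking the Nodes

We first give each visit to a node exactly $m$ entrances and $m$ exits. For an integer $r\ge1$, the extreme points of $\{y\in[0,1]^V:\sum_v y(v)=r\}$ are indicator vectors. This gives the following fact.

$(\ast)$ *A probability on $V$ with atoms at most $1/r$ is the law of a uniform element of a random $r$-set.*

A *list* is a sequence of distinct nodes. By $(\ast)$, for each $v$ there are laws $\lambda_v^-,\lambda_v^+$ on lists of size $m$ such that

$$\lambda_v^-\{A:u\in A\}=mP^*(v,u),\qquad \lambda_v^+\{B:w\in B\}=mP(v,w).$$

A *marked node* is a triple $z=(v,A,B)$ whose weight $\nu(z)=\pi(v)\lambda_v^-(A)\lambda_v^+(B)$ is positive. We write $\bar z=v$. Give the pair $z=(u,A,B)$, $z'=(v,A',B')$ the probability

$$\frac{\nu(z)\nu(z')}{m^2Q(u,v)}\quad\text{if } v\in B\text{ and }u\in A',$$

and zero otherwise. Summing over $A',B'$ gives $\nu(z)/m$ for each $v\in B$, and symmetrically in the other variable. Both marginals are thus $\nu$, and we obtain a stationary Markov chain, called the *marked chain*.

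From $(u,A,B)$, this chain picks $v$ uniformly in $B$. It then draws $A'$ from $\lambda_v^-$ conditioned to contain $u$, and independently draws $B'$ from $\lambda_v^+$. Since the exit list is drawn afresh, the underlying nodes form a copy of $(X_t)$. Backward in time, the previous node is uniform in the entrance list.

Let $\rho_j$ be the law of $j+1$ consecutive states of the marked chain. A *word of length $j$* is a sequence in the support of $\rho_j$. Juxtaposition denotes concatenation.

### B. Removing One Matching at a Time

We define the *admissible* words of length at most $m$ by induction. At the same time, each admissible word $M$ of length $j<m$ receives two lists $A(M),B(M)$ of size $m-j$. They are contained in the entrance list of its first letter and in the exit list of its last letter, respectively. For all words $aM$ and $Mb$, they satisfy

$$aM\text{ admissible}\iff \bar a\in A(M),\qquad Mb\text{ admissible}\iff\bar b\in B(M).\tag{4}$$

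All words of length $0$ or $1$ are admissible. The lists of a one-letter word are its marks, so (4) holds for $j=0$.

Let $M$ be admissible of length $j\le m-2$. Fix a bijection $\sigma_M:A(M)\to B(M)$ that is the identity on $A(M)\cap B(M)$. Declare a word $aMb$ admissible when $aM$ and $Mb$ are admissible and $\bar b\ne\sigma_M(\bar a)$. For admissible $aM$ and $Mb$, set

$$B(aM)=B(M)\setminus\{\sigma_M(\bar a)\},\qquad A(Mb)=A(M)\setminus\{\sigma_M^{-1}(\bar b)\}.\tag{5}$$

This defines both lists for all the admissible words of length $j+1$, and (4) holds for them by construction. Subwords of admissible words are admissible.

Let $\mu_j$ be $\rho_j$ conditioned on admissibility.

**Proposition 3.**

1. *The nodes of an admissible word are distinct.*
2. *For $j<m$, deleting the last letter of a word of law $\mu_{j+1}$ leaves a word $M$ of law $\mu_j$. Given $M$, the deleted node is uniform on $B(M)$. The same holds for the first letter and $A(M)$.*
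3. *Let $M$ have length $j\le m-2$, and put $r=m-j$. If $aM$ and $Mb$ are admissible, then*

$$\mu_{j+2}(aMb)=\frac{\mu_{j+1}(aM)\,\mu_{j+1}(Mb)}{\mu_j(M)}\cdot\frac r{r-1}\,\mathbf 1\{\bar b\neq\sigma_M(\bar a)\}.\tag{6}$$

*Proof.* The first point holds for length $1$ because $Q(v,v)=0$. By induction, the only possible repetition in an admissible word $aMb$ is $\bar a=\bar b$. This node would lie in $A(M)\cap B(M)$, giving $\bar b=\sigma_M(\bar a)$, which is excluded.

In the marked chain, the node following $M$ is uniform on an $m$-set containing $B(M)$. By (4), an admissible word of length $j$ thus extends admissibly to the right with probability $(m-j)/m$, whatever the word. The same holds to the left. This proves the second point. It also shows that $\mu_j=c_j\rho_j$ on admissible words, with $c_{j+1}/c_j=m/(m-j)$.

Finally, the Markov property gives $\rho_{j+2}(aMb)\rho_j(M)=\rho_{j+1}(aM)\rho_{j+1}(Mb)$. Since $c_{j+2}c_j/c_{j+1}^2=r/(r-1)$, we obtain (6). ∎

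For $1\le j\le m$, the *process of level $j$* starts with a word of law $\mu_{j-1}$. Each further letter is drawn from $\mu_j$ conditioned on the previous $j$ letters. By Prop. 3, this process is stationary, and any $j+1$ consecutive letters have law $\mu_j$. Level $1$ is the marked chain.

### C. Main Algorithm

We return to the graph $G$, with $Q$ uniform and $m=\delta$. A *query* asks for the degree of a node, for its $i$-th neighbor, or for the position, if any, of a given node in its adjacency list.

For $\lambda_v^\pm$, take $m$ cyclically consecutive entries of the adjacency list of $v$, with a uniform starting point. Conditioning such a list to contain $u$ amounts to placing $u$ at a uniform position in it. In (5), an entry is deleted by overwriting it with the last entry.

The bijections are obtained by cycle walking [16]. Given lists $A,B$ of equal size, let $\beta$ send the $i$-th entry of $A$ to the $i$-th entry of $B$. The arcs $a\to\beta(a)$ form disjoint cycles and disjoint paths from $A\setminus B$ to $B\setminus A$. Let $\sigma_{A,B}$ fix $A\cap B$ and send the origin of each path to its end. We use $\sigma_M=\sigma_{A(M),B(M)}$.

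The walk starts with $v_0\sim\pi$ and two independent lists $A_0,B_0$. Table I describes one step. When the step begins, the array $A_i$ holds the list $A(\cdot)$ of the word running from time $i$ to time $t$.

**Table I. One step of the $k$-self-avoiding snake.**

```
s ← max(0, t−k+1);  B ← B_t
for i = t, t−1, ..., s+1:
    delete σ_{A_i,B}(v_{i−1}) from B
v_{t+1} ← uniform entry of B
for i = s+1, ..., t:
    undo the last remaining deletion in B
    delete σ_{A_i,B}^{-1}(v_{t+1}) from A_i
draw the lists A_{t+1} (containing v_t) and B_{t+1} of v_{t+1}
```

**Theorem 4.** *For $1\le k\le\delta$, Table I generates the nodes of the process of level $k$. Each step takes $O(k)$ queries and dictionary operations in expectation. The memory used is $O(k^2)$ words, independently of the size of $G$.*

*Proof.* Let $[i,t]$ denote the word from time $i$ to time $t$. By (5), whenever a bijection is evaluated in either loop, the array $B$ equals $B([i,t])$. Hence $v_{t+1}$ is uniform on $B([s,t])$, and $A_i$ is updated to $A([i,t+1])$. The new marks are drawn as in the marked chain. Since $\mu_j=c_j\rho_j$ on admissible words, these are the required conditional laws.

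Store each list as a starting position together with dictionaries of its modifications. Reading an entry, locating a node, deleting and undoing then take $O(1)$ operations each. At any time there are $O(k)$ lists in use, each with at most $k$ modifications.

The paths defining $\sigma_{A,B}$ have at most $|A|$ arcs in total. Evaluating $\sigma_{A,B}$ or its inverse at a uniform argument therefore follows at most one arc on average. By Prop. 3, given $[i,t]$, the node $v_{i-1}$ is uniform on $A([i,t])$, and $v_{t+1}$ is uniform on $B([i,t])$. Each of the at most $2(k-1)$ evaluations thus has expected cost $O(1)$. ∎

## V. Simple paths over graphs of small minimum degree

A single leaf forces an unbiased stationary walk to backtrack. For such graphs, we allow the length of the path to be random. The average degree then replaces $\delta$.

Fix $\theta\in(0,1]$. Choose a uniform starting node and label it $0$. Give the other nodes independent uniform labels in $(0,1)$. From the current node, move to the neighbor with the smallest larger label, provided that this label is below $\theta$. Otherwise stop. The result is a simple path $\xi_\theta$.

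**Theorem 5.** *The path $\xi_\theta$ contains each oriented edge with probability $\theta/N$, so its mean length is $\theta\bar d$. For $\theta<1$, given its starting node, it can be sampled exactly with at most*

$$1+\theta\bar d+2\bar d\log\frac1{1-\theta}$$

*queries in expectation.*

With $\theta=1/2$, this is a constant number of queries per edge, as for Snake. The length $\bar d$ obtained at $\theta=1$ matches Li's offline cover [8], and it is optimal on complete graphs.

*Proof.* Put the starting node in a register, and put the other nodes in slots $1,\dots,N-1$ by increasing label. This arrangement is uniform, and it is independent of the sorted label values. For $j=1,\dots,N-1$, swap the register with slot $j$ if their contents are adjacent. The register then follows the path.

Each of these operations is an involution on arrangements, so the arrangement remains uniform. A given oriented edge is therefore crossed at operation $j$ with probability $1/(N(N-1))$. It is crossed at most once, and the expected number of slots with label below $\theta$ is $\theta(N-1)$. This proves the first claim.

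Let $Y_t$ be the last node of $\xi_t$. The argument above also shows that $Y_t$ is uniform on $V$. For an unvisited node $w$, put

$$I_w(t)=\{s<t:\ Y_s\text{ is adjacent to }w\}.$$

The trajectory up to time $t$ constrains the label of $w$ only by excluding it from $I_w(t)$. Given this trajectory, the unvisited labels are thus independent and uniform on the sets $(0,1)\setminus I_w(t)$. Hence $Y$ jumps to each unvisited neighbor $w$ at rate $1/(1-|I_w(t)|)$, where $|\cdot|$ is Lebesgue measure.

We simulate these rates by thinning [17]. At rate $\deg(Y_t)/(1-t)$, propose a uniform neighbor $w$. If $w$ is unvisited, draw uniform variables $U\in(0,1)$ until $U\notin I_w(t)$. Each draw needs at most one query. Jump to $w$ if the last draw exceeds $t$. This has probability $(1-t)/(1-|I_w(t)|)$, which gives the correct rate.

The mean rate of proposals is $\bar d/(1-t)$. A proposal of an unvisited $w$ uses $1/(1-|I_w(t)|)$ draws on average, so the rate of draws is the total jump rate divided by $1-t$. By the first claim, the mean jump rate is $\bar d$ for almost every $t$. Integrating over $(0,\theta)$, and adding one degree query per visited node, gives the bound. ∎

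## VI. Examples

### A. Snake with Fewer Proximal Steps

Cut $L$ steps of the walk of Th. 4 into $\lceil L/k\rceil$ simple paths. Identity (2) is the only property of the law of the walk used in [1, Prop. 3 and Th. 4]. The almost sure convergence of Snake therefore carries over. For $k\le\delta/2$, (3) shows that the variance of $R(x,\phi_\xi)$ is multiplied by at most four. The original walk compares as follows.

**Proposition 6.** *Let $J$ be the number of simple paths into which Snake cuts $L$ steps of the simple random walk. On every graph, $\mathbb EJ\ge L/\bar d$. On the complete graph of degree $d$,*

$$\mathbb EJ\ge \frac{L}{1+\sqrt{\pi d/2}}.$$

*Proof.* Each backtrack forces a cut. At each of the $L-1$ interior times, a backtrack has probability $\sum_v\pi(v)/\deg(v)=1/\bar d$. Hence $\mathbb EJ\ge1+(L-1)/\bar d\ge L/\bar d$.

On the complete graph, the pieces of the infinite walk have i.i.d. lengths. A piece is longer than $\ell\le d$ with probability $\prod_{i=1}^{\ell}(1-i/d)\le e^{-\ell^2/(2d)}$. Its mean length is thus at most $1+\sqrt{\pi d/2}$, and Wald's identity concludes. ∎

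In this sense, the path $\xi_1$ of Sec. V is on every graph at least as long as a piece of Snake. On complete graphs, both of our samplers gain a factor of order $\sqrt d$. The gain is in the number of proximal gradient steps needed to process a given number of edges.

### B. One Proximal Step per Iteration

Let $(\zeta_n)$ be i.i.d. simple paths containing each edge with probability $p$. Th. 4 provides $p=k/|E|$, and Th. 5 provides $p=2\theta/N$. The plain iteration

$$x_n=\operatorname{prox}_{\gamma_n R(\cdot,\phi_{\zeta_n})/p}\big(x_{n-1}-\gamma_n\nabla F(x_{n-1})\big)$$

was set aside in [1] because of the loops. It now needs a single one-dimensional solve. A standard argument, in the style of [18], shows how $p$ enters its rate.

Let $x_\star$ solve (1). Choose subgradients $s_e\in\mathbb R^V$ of the edge terms at $x_\star$ with $\sum_es_e=-\nabla F(x_\star)$, and put $S=\sum_e\|s_e\|^2$.

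**Proposition 7.** *Suppose that $F$ is $\eta$-strongly convex and that $\nabla F$ is $\kappa\eta$-Lipschitz. With $\gamma_n=1/(\eta(n+\kappa))$,*

$$\mathbb E\|x_n-x_\star\|^2\le\frac{\kappa^2\|x_0-x_\star\|^2+2nS/(p\eta^2)}{(n+\kappa)^2}.$$

*Proof.* Put $y=p^{-1}\sum_{e\in\zeta_n}s_e$, so that $\mathbb Ey=-\nabla F(x_\star)$. Each $s_e$ is supported on the ends of $e$, and a node meets at most two edges of $\zeta_n$. Hence $\mathbb E\|y\|^2\le2S/p$.

The proximity operator is nonexpansive and sends $x_\star+\gamma_ny$ to $x_\star$. The map $x\mapsto x-\gamma_n\nabla F(x)$ is $(1-\gamma_n\eta)$-Lipschitz. Since $y$ is independent of $x_{n-1}$,

$$\mathbb E\|x_n-x_\star\|^2\le(1-\gamma_n\eta)^2\,\mathbb E\|x_{n-1}-x_\star\|^2+2\gamma_n^2S/p.$$

Multiply by $(n+\kappa)^2$ and sum over $n$. ∎

### C. Exact Covers of a Graph

By Th. 2, every graph of minimum degree at least $k$ has an exact fractional decomposition into copies of any given tree with $k$ edges. This is the fractional relaxation of the Graham–Häggkvist conjecture [19], with neither regularity nor bipartiteness assumed.

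If $G$ is connected and $k<\delta$, there is also a single closed $k$-self-avoiding walk that crosses all the oriented edges equally often. To see this, view each admissible word of length $k$ as an arc from its prefix to its suffix. Give it a multiplicity proportional to its rational weight under $\mu_k$. The resulting multigraph is balanced by Prop. 3, and it is connected because the process of level $k$ is ergodic (Sec. VII). Any Euler tour of it projects to the desired walk. When edges may be reused equally often, the degree threshold in Le's theorem [6] is therefore exactly $k+1$, for $k\ge3$.

## VII. Proof of Th. 1

Let $(Z_t)$ be the process of level $k$, and put $v_t=\bar Z_t$. By Prop. 3, any $k+1$ consecutive nodes are distinct, and $(Z_0,Z_1)$ has law $\mu_1=\rho_1$. This proves the first point.

For the other two points, we compare consecutive levels. Fix $1\le j\le m-2$, and put $r=m-j+1\ge3$. At both levels $j$ and $j+1$, the blocks $W_t=(Z_t,\dots,Z_{t+j})$ form a stationary Markov chain with marginal $\mu_j$. Denote the two kernels by $P_0$ and $P_1$, and the two expectations by $\mathbb E_0$ and $\mathbb E_1$. For a sequence $f=(f_1,\dots,f_L)$ in $L^2(\mu_j)$, define the seminorms

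$$\mathcal N_i(f)=\Big(\mathbb E_i\Big[\Big(\sum_{t=1}^L f_t(W_t)\Big)^2\Big]\Big)^{1/2},\qquad i=0,1.$$

**Lemma 8.** *For every $f$,*

$$\frac{r-2}{r}\,\mathcal N_0(f)^2\le\mathcal N_1(f)^2\le\frac r{r-2}\,\mathcal N_0(f)^2.$$

*Proof.* Write $\alpha=1/(r-1)$ and $D=P_1-P_0$. Norms are taken in $L^2(\mu_j)$.

We first describe $D$. Let $g\in L^2(\mu_j)$, and let $M$ be admissible of length $j-1$. For $w\in B(M)$, let $g_M(w)$ be the conditional mean of $g(Mb)$ given $M$ and $\bar b=w$. Let $\hat g_M$ be the average of these $r$ numbers. Then $P_0g(aM)=\hat g_M$, and (6) gives

$$P_1g(aM)=\frac{r\hat g_M-g_M(\sigma_M(\bar a))}{r-1},\qquad Dg(aM)=-\alpha\big(g_M(\sigma_M(\bar a))-\hat g_M\big).$$

When $aM$ has law $\mu_j$, the node $\sigma_M(\bar a)$ is uniform on $B(M)$ given $M$. Consequently,

$$\mathbb E[Dg(aM)\mid M]=0,\qquad \|P_1g\|^2=\|P_0g\|^2+\|Dg\|^2.\tag{7}$$

The prefix and the suffix of a word of law $\mu_j$ have the same law. Jensen's inequality therefore gives

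$$\|Dg\|^2\le\alpha^2\,\mathbb E\operatorname{Var}\big(g(Mb)\mid M\big)=\alpha^2\big(\|g\|^2-\|P_0g\|^2\big).\tag{8}$$

Now set $g_{L+1}=0$ and $g_t=f_t+P_1g_{t+1}$ for $t\le L$. Then

$$\sum_{t=1}^Lf_t(W_t)=g_1(W_1)+\sum_{t=2}^L\big(g_t(W_t)-P_1g_t(W_{t-1})\big).$$

The terms on the right are orthogonal under $\mathbb E_1$, so

$$\mathcal N_1(f)^2=\|g_1\|^2+\sum_{t=2}^L\big(\|g_t\|^2-\|P_1g_t\|^2\big).$$

Put $f'_t=f_t+Dg_{t+1}$. Since $g_t=f'_t+P_0g_{t+1}$, the same computation under $\mathbb E_0$ gives

$$\mathsf X^2:=\mathcal N_0(f')^2=\|g_1\|^2+\sum_{t=2}^L\big(\|g_t\|^2-\|P_0g_t\|^2\big).$$

Let $\mathsf Y^2=\sum_{t=2}^L\|Dg_t\|^2$, and take $\mathsf X,\mathsf Y\ge0$. By (7) and (8),

$$\mathcal N_1(f)^2=\mathsf X^2-\mathsf Y^2,\qquad \mathsf Y\le\alpha\mathsf X.\tag{9}$$

At level $j$, the letter $Z_t$ is independent of the later letters given $(Z_{t+1},\dots,Z_{t+j})$. By (7), $Dg_{t+1}(W_t)$ is thus orthogonal under $\mathbb E_0$ to every function of $W_{t+1},W_{t+2},\dots$. It follows that $\mathcal N_0(f'-f)=\mathsf Y$. The triangle inequality yields

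$$\mathsf X-\mathsf Y\le\mathcal N_0(f)\le\mathsf X+\mathsf Y.\tag{10}$$

If $\mathsf X=0$, both seminorms of $f$ vanish. Otherwise, (9) and (10) give

$$\frac{1-\alpha}{1+\alpha}\le\frac{\mathsf X-\mathsf Y}{\mathsf X+\mathsf Y}\le\frac{\mathcal N_1(f)^2}{\mathcal N_0(f)^2}\le\frac{\mathsf X+\mathsf Y}{\mathsf X-\mathsf Y}\le\frac{1+\alpha}{1-\alpha}.$$

Since $(1+\alpha)/(1-\alpha)=r/(r-2)$, the lemma is proven. ∎

To prove (3), center each $h_t$ under $Q$ and regard it as a function of the first two nodes of a block. It is then centered at every level. Apply Lem. 8 for $j=1,\dots,k-1$. The nodes at level $1$ form a copy of $(X_t)$, and

$$\prod_{r=m-k+2}^{m}\frac r{r-2}=\frac{m(m-1)}{(m-k)(m-k+1)}.$$

This proves the second point.

Finally, suppose that $P$ is irreducible. After its first step, the nodes of the marked chain follow $P$ with freshly drawn exit lists. To reach a marked node $(w,A,B)$, the chain can travel to some $u\in A$, move to $w$, and draw the lists $A$ and $B$. Each of these events has positive probability. Level $1$ is therefore ergodic.

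Assume that level $j\le m-2$ is ergodic. For every centered $g\in L^2(\mu_j)$, we have $\mathcal N_0(g,\dots,g)=o(L)$, and hence $\mathcal N_1(g,\dots,g)=o(L)$ by Lem. 8. If $P_1$ had a closed class of mass $q\in(0,1)$, its centered indicator would give $\mathcal N_1^2=L^2q(1-q)$. Thus $P_1$ is irreducible on the support of $\mu_j$, and level $j+1$ is ergodic. Induction proves the third point. ∎

## VIII. Conclusion

A stationary walk can avoid itself over $\delta$ steps and still treat all the edges exactly alike. Over half of this range, variances change by at most a factor of four. Two questions remain open. The first is whether an unbiased path of fixed length comparable to $\delta$ can be sampled with $O(1)$ queries per edge, as Th. 5 does for random lengths. The second is whether, for reversible chains, the walk can be chosen so that no asymptotic variance increases, as in Neal's theorem for $k=2$.

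## Appendix: Proof of Th. 2

**Lemma 9.** *Let $r\ge2$ be an integer. Any two probabilities on $V$ with atoms at most $1/r$ have a coupling $(a,b)$ such that $a\ne b$, and such that the conditional law of either variable given the other has atoms at most $1/(r-1)$.*

*Proof.* Represent the two laws by independent random $r$-sets $A,B$, as in $(\ast)$. Choose a bijection $\sigma:A\to B$ fixing $A\cap B$. Draw $(a,b)$ uniformly among the pairs in $A\times B$ with $b\neq\sigma(a)$. The marginals are correct, and $a\ne b$. Given $A$, $B$ and one of the variables, the other is uniform on $r-1$ nodes. Averaging over $A,B$ preserves the bound on the atoms. ∎

Let $I$ be the vertex set of $T$, so that $|I|=k+1$. For $j=1,\dots,k$, we build a tree $T_j$ with $k+2-j$ vertices and the following data.

- Each vertex $x$ carries a $j$-set $S_x\subset I$ and a law on injections $S_x\to V$. The sets $S_x$ cover $I$.
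- Each edge $xy$ satisfies $|S_x\cup S_y|=j+1$. It carries a law on injections $S_x\cup S_y\to V$ that extends the laws of $x$ and $y$.
- Under the law of $xy$, given the restriction to $S_x$ or to $S_y$, the remaining value has atoms at most $1/(m-j+1)$.

For $j=1$, take $T_1=T$ and $S_x=\{x\}$, with the laws $\pi$ and $Q$.

Given $T_j$ with $j<k$, let $T_{j+1}$ be any spanning tree of its line graph. Each vertex $xy$ of $T_{j+1}$ inherits the set $S_x\cup S_y$ and the law of the edge $xy$.

Consider an edge of $T_{j+1}$ joining $xy$ and $yz$. Write $S_x\setminus S_y=\{i\}$ and $S_z\setminus S_y=\{i'\}$. We claim that $i\ne i'$. Enumerate the vertices of $T_j$, starting with $y,x,z$, so that each one after the first is adjacent to an earlier one. The first set has $j$ elements, and each of the other $k+1-j$ sets adds at most one. Since the union has $k+1$ elements, each adds exactly one. The claim follows.

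To define the law of this new edge, first draw an injection on $S_y$ from the law of $y$. The laws of $xy$ and $yz$ prescribe conditional distributions for the values at $i$ and $i'$. Couple them by Lem. 9 with $r=m-j+1\ge2$. The resulting map is injective. Its law extends those of $xy$ and $yz$, and both conditional laws have atoms at most $1/(m-j)$. This completes the induction.

The tree $T_k$ has a single edge, which carries a law on injections $I\to V$. For $j<k$, every edge law of $T_j$ is a marginal of an edge law of $T_{j+1}$. The final law therefore has marginal $Q$ on every edge of $T$. ∎
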